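\documentclass{elsart}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newenvironment{prf}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par}

\begin{document}
\begin{frontmatter}

\title{Knuth's Speedup for Alphabetic Coding with Exponential Costs:
Bounded Loss up to Base One Half, Linear Loss Just Above It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ordered search that must end before a memoryless deadline calls for an alphabetic tree minimizing $\log_a \sum_{i=1}^n w(i)a^{l(i)}$, where $0<a<1$. Baer solved this problem by cubic-time dynamic programming and showed that Knuth's quadratic-time speedup is not exact for it. This note asks how many bits the speedup can lose. For $a\le 1/2$, with ties broken to the left, the worst-case loss is between one and two bits. For each fixed $a$ with $1/2<a<0.5698\ldots$, it is $\Theta(n)$ bits, so the success probability can be exponentially smaller than the optimum. For each fixed $a$ with $1/2<a\le(\sqrt5-1)/2$, it is $\Omega(\log n)$ bits, and uniformly widening Knuth's search ranges cannot make it bounded without restoring cubic running time. Whether the loss is bounded for $(\sqrt5-1)/2<a<1$ is left open.
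\end{abstract}

\end{frontmatter}

\section{Introduction}

A search by comparisons among $n$ ordered items, like an order-preserving prefix code, is described by a binary tree. Item $i$ has a weight $w(i)\ge0$ and occupies a leaf at depth $l(i)$.

\begin{definition}
A binary tree is \textrm{alphabetic} if its leaves read $1,\ldots,n$ from left to right. Its \textrm{value} in base $a$ is $\sum_i w(i)a^{l(i)}$, and its \textrm{cost} is
\begin{equation}
\log_a \sum_{i=1}^n w(i)a^{l(i)} .
\label{cost}
\end{equation}
\end{definition}

Throughout, $0<a<1$, so least cost means greatest value. If the weights sum to $1$ and the search survives each comparison with probability $a$, the value is the probability that the search is completed.

For the linear cost $\sum_i w(i)l(i)$, Gilbert and Moore \cite{GiMo} find an optimal tree in $O(n^3)$ time. Knuth \cite{Knu71} reduced this to $O(n^2)$ by seeking the root for each interval of items only between the roots for its two longest proper subintervals. Yao \cite{Yao} derived this monotonicity from a quadrangle inequality, and Fujiwara and Jacobs \cite{FuJa} identified classes of nonlinear costs for which it remains valid.

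Baer \cite{Baer} adapted the cubic algorithm to (\ref{cost}). He also showed that Knuth's restriction can exclude the optimum, using $a=0.6$ and the weights $(8,1,9,6)$. The failure is recorded in a recent survey \cite{BDV}, but we know of no earlier study of its size. In Baer's example the restriction costs about $0.07$ bits. This leaves open the possibility that Knuth's method is a good approximation, comparable to the algorithms in \cite{Baer} that come within two bits of the optimum for $a>1/2$.

We show that the answer changes abruptly at $a=1/2$. For $a\le1/2$, with ties broken to the left, the method loses at most two bits (Theorem~\ref{small}). For $1/2<a\le(\sqrt5-1)/2$, a range that includes Baer's $0.6$, its loss is unbounded, even if every search range is widened by $o(n)$ positions (Theorem~\ref{slack}). For $1/2<a<0.5698\ldots$, it can lose $\Theta(n)$ bits, the largest order that any tree can lose (Theorem~\ref{linear}). The constructions build on the effect behind Baer's example: a root chosen for a prefix cannot later move back to the left.

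\section{Knuth's Method and Its Loss}

\begin{definition}
\textrm{Knuth's method} sets $K_{j,j}=w(j)$ and treats the intervals $[j,k]$, $j<k$, in order of length. A \textrm{cut} $s\in\{j+1,\ldots,k\}$ has \textrm{score} $K_{j,s-1}+K_{s,k}$. If $k=j+1$, the only cut is a \textrm{candidate}. Otherwise the candidates are the cuts with
\begin{equation}
R_{j,k-1}\le s\le R_{j+1,k}.
\label{range}
\end{equation}
The \textrm{split} $R_{j,k}$ is a candidate of highest score, and $K_{j,k}$ is $a$ times that score.
\end{definition}

The range (\ref{range}) is never empty. This is clear for three items, and for more items both ends are comparable with $R_{j+1,k-1}$, which lies between them. The splits define an alphabetic tree of value $K_{1,n}$.

\begin{definition}
If $W>0$ is the optimal value of an input, the \textrm{loss} on that input is $\log_a(K_{1,n}/W)$ bits. The supremum of the loss over inputs with at most $n$ items is $\Delta_a(n)$.
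\end{definition}

The loss is the excess in (\ref{cost}) and is unchanged by scaling the weights, so we do not normalize them. For $n\ge2$ all depths lie between $1$ and $n-1$, whence $\Delta_a(n)\le n-2$.

We write an interval as its list of weights, using capital letters for subintervals. Then $K(U)$ is the value computed for $U$, and $(I\mid J)$ is the cut of $U=(I,J)$ between $I$ and $J$. Three facts will be used repeatedly.
\begin{itemize}
\item If $U$ has at least three items, the splits of the two intervals obtained by deleting an end item are candidates for $U$.
\item Splits are \textit{monotone}. The split of a prefix of $U$ is at or to the left of the split of $U$, and that of a suffix is at or to the right.
\item If $(A,B)$ is split as $(A\mid B)$ and $(B,C)$ as $(B\mid C)$, then
\begin{equation}
\mathrm{score}(A,B\mid C)-\mathrm{score}(A\mid B,C)=(1-a)\bigl(K(C)-K(A)\bigr).
\label{rot}
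\end{equation}
In particular, an interval of three items splits off its heavier end.
\end{itemize}

For example, let $g$ be slightly greater than $1$. Then $(1,0,g)$ splits off $g$, so $(1,0,g,0)$ receives the value $a^2(1+g)$, although $a+a^3g$ is attainable and is larger. Hence the method is inexact for every $a<1$.

\section{Bounded Loss for Small Bases}

Call the leftmost heaviest item of an interval its \textit{peak}.

\begin{theorem}
\label{small}
Let $0<a\le1/2$, and break ties in favor of the leftmost candidate. Then every interval of two or more items is split next to its peak, and
$$1\le\sup_n\Delta_a(n)\le1+\frac{1}{\log_2(1/a)}\le2 .$$
\end{theorem}

\begin{prf}
Let $U$ have peak weight $M$, and put $N=M(1-a)/a\ge M$. Because $2a\le1$, no subinterval of $U$ has value above $M$. A \textit{cover} of $U$ consists of a nonempty prefix $I$ and a nonempty suffix $J$, possibly overlapping, whose union is $U$. We prove three statements together by induction on the length of $U$.
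\begin{itemize}
\item[(A)] If $U$ has at least two items, it is split next to its peak.
\item[(B)] For a cover with the peak outside $I$,
$$K(U)\ge K(J)-a\bigl(N-K(I)\bigr).$$
If the peak is outside $J$, the same holds with $I$ and $J$ exchanged.
\item[(C)] For every cover, $K(I)+K(J)\le K(U)+N$.
\end{itemize}
All three hold for a single item.

\textit{Statement (A).} Assume $U$ has at least three items. If the peak is interior, both ends of the range (\ref{range}) are next to it, and we are done.

Suppose the peak is first, so $U=(M,V)$, and let $m\le M$ be the peak weight of $V$. The leftmost candidate is $(M\mid V)$, with score $M+K(V)$. Any other candidate is $(M,I\mid J)$, where $(I\mid J)$ is at or to the left of the split of $V$. Its score is $a(M+K(I))+K(J)$. We claim that
$$K(V)\ge K(J)+aK(I)-(1-a)m .$$
If the peak of $V$ lies in $J$, this is (B) for $V$. Otherwise (A) shows that $(I\mid J)$ is the split of $V$, and the claim reduces to $K(J)\le m$. The leftmost candidate therefore leads by at least $(1-a)(M-m)\ge0$ and is chosen.

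If the peak is last, the mirrored argument applies. In that case $M>m$, so the tie rule is not needed.

\textit{Two formulas.} Write $U=(X,M,Y)$. For the rest of the induction step, give the empty interval the value $N$, so that $a(M+N)=M$. By (A),
\begin{align}
K(U)&=aK(X)+a^2\bigl(M+K(Y)\bigr) &&\text{if the split is before the peak,}\label{bef}\\
K(U)&=a^2\bigl(K(X)+M\bigr)+aK(Y) &&\text{if the split is after the peak.}\label{aft}
\end{align}
The same formulas hold for subintervals containing the peak, and the peak alone satisfies both.

\textit{Statement (B).} By symmetry, suppose the peak is outside $I$. Then $J=(X',M,Y)$ for a possibly empty suffix $X'$ of $X$. Put $D=N-K(I)\ge0$. Every suffix $X''$ of $X$ that contains $X'$ satisfies
\begin{equation}
K(X)\ge K(X'')-D .
\label{suffix}
\end{equation}
For nonempty $X''$ this follows from (C) for $X$. For empty $X''$ we have $I=X$, and it is an equality.

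If $U$ and $J$ obey the same formula, (\ref{suffix}) gives $K(U)-K(J)\ge-aD$. By monotonicity, the only other case is that $U$ is split before the peak and $J$ after it. Take the shortest suffix $X''$ of $X$ containing $X'$ for which $(X'',M,Y)$ is split before the peak. The cut after the peak is a candidate for this interval, so $K(X'')\ge K(Y)$ by (\ref{rot}). Applying (\ref{suffix}) to both $X'$ and $X''$ gives
$$K(U)-K(J)=a^2\bigl(K(X)-K(X')\bigr)+a(1-a)\bigl(K(X)-K(Y)\bigr)\ge-aD .$$

\textit{Statement (C).} If $I$ or $J$ misses the peak, (C) follows from (B). Otherwise $I=(X,M,Y')$ and $J=(X',M,Y)$. By symmetry, suppose $U$ is split before the peak. Then so is $I$, and
$$K(I)-K(U)=a^2\bigl(K(Y')-K(Y)\bigr)\le a^2N-a^2K(Y).$$
Either of (\ref{bef}) and (\ref{aft}) gives $K(J)\le a^2K(Y)+(a+a^2)N$. Adding these inequalities proves (C), since $a+2a^2\le1$. This completes the induction.

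\textit{The loss.} By (A) the peak has depth at most two, so $K_{1,n}\ge a^2M$. Each subtree of the root of an optimal tree has value at most $M$, so $W\le2aM$ for $n\ge2$. This gives the upper bound.

For the lower bound, take $0<h_1<\cdots<h_{2t}\le1$ and the input
$$(h_1,\ldots,h_t,\ h_{t+1},0,\ h_{t+2},0,\ \ldots,\ h_{2t},0).$$
By (A), each prefix of the form $(X,h_i,0)$ has value at most $aK(X)+a^2$. Hence $K_{1,n}\le a^t+a^2/(1-a)$. Placing $h_i$ at depth $i$ for $i\le t$ shows that $W\ge h_1(a+\cdots+a^t)$. As $t\to\infty$ and $h_1\to1$, the ratio of these two bounds tends to $a$, which is one bit.
\end{prf}

\section{Unbounded Loss and Wider Search Ranges}

A natural repair is to search somewhat beyond Knuth's range.

\begin{definition}
Knuth's method with \textrm{slack} $c$, a nonnegative integer, replaces (\ref{range}) by
$$\min(R_{j,k-1},R_{j+1,k})-c\le s\le\max(R_{j,k-1},R_{j+1,k})+c .$$
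\end{definition}

Slack $0$ gives the original method.

\begin{theorem}
\label{slack}
Let $1/2<a\le(\sqrt5-1)/2$ and $n\ge c+2$. However ties are broken, the supremum of the loss with slack $c$ over inputs of $n$ items is at least
$$\left\lfloor\log_2\frac{n}{c+2}\right\rfloor\log_{1/a}(2a)-1 .$$
\end{theorem}

\begin{prf}
Let $d=\lfloor\log_2(n/(c+2))\rfloor$ and $t=2^d$. Take positive weights $h_1<\cdots<h_t$, follow each by $c+1$ zeros, and append further zeros to reach $n$ items. Splits need not be monotone when $c>0$, so we determine them directly, by induction on length.

An interval of two or more items with just one positive weight $h$ is split next to $h$. Its value is $ah$ if $h$ is at an end, and $a^2h$ otherwise. Indeed, by induction some cut next to $h$ is a candidate. Such a cut scores $h$ or $ah$ in the two cases, and every cut not next to $h$ scores $a$ times as much.

We claim that an interval with at least two positive weights is split just before the last of them. Write it as
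$$U=(X,h,0^{c+1},g,0^p),$$
where $0^i$ denotes $i$ zeros, $0<h<g$, and $X$ may be empty. Let $Q=K(X,h)$ and $P=K(X,h,0^i)$ for $i\ge1$. By induction $P$ does not depend on $i$. More precisely,
$$(P,Q)=\begin{cases}(ah,\ h)&\text{if $X$ is empty,}\\ \bigl(a(\lambda+ah),\ a(\lambda+h)\bigr)&\text{otherwise, with $\lambda=K(X)$.}\end{cases}$$
Thus $P>0$ and $0\le Q-P\le(1-a)h$. Since $a+a^2\le1$, the same recurrence shows that an interval ending in a zero has value at most its largest weight. In particular $\lambda\le h$.

Suppose $p\ge1$. Deleting the last item of $U$ gives an interval split just before $g$, and deleting the first gives one split next to $g$. So the cut just before $g$ is a candidate, with score $P+ag$. A candidate further left still leaves a zero after $h$, and scores $P+a^2g$. A candidate further right scores at most $a(P+g)$. Both scores are strictly lower.

Suppose $p=0$. The two shortened intervals are now split next to $h$ and just before $g$. So the cut just before $g$ is again a candidate, with score $P+g$. Any other cut between $h$ and $g$ scores at most $Q+ag$, which is lower by at least $(1-a)(g-h)$. A candidate to the left of $h$ removes at most $c$ zeros from $X$, which does not change its value. It therefore scores at most $\lambda+a(ah+g)$, which is lower by $(1-a)(g-\lambda)$. The claim follows.

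The whole input ends in a zero, so $K_{1,n}\le h_t$. On the other hand, each $h_i$ and the zeros after it form a tree of value $ah_i$. Joining these by a complete tree of height $d$ gives $W\ge a(2a)^dh_1$. Let $h_t/h_1$ tend to $1$.
\end{prf}

For $a=0.6$, the original method thus loses more than $0.35\log_2n-2$ bits in the worst case. For any fixed $a$ in the range of the theorem, bounded loss requires $c=\Omega(n)$. The interval $[j,k]$ has at least $\min(c+1,k-j)$ candidates, so such a slack entails $\Omega(n^3)$ evaluations. This is the order of the unrestricted algorithm.

\section{Linear Loss}

In the preceding input, each positive weight pushes all earlier items one level deeper. Those items are lighter than the one displacing them, which limits the damage. We now obtain the same behavior from weights that decay geometrically. What makes this possible is that, for $a>1/2$, a pair of items can be worth more than a single item heavier than either.

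Let $a_1=0.5698\ldots$ be the real root of $a^3=(1-a)^2$, and let
$$\gamma(a)=\min\left\{2a,\ \frac{(1-a)(1+a^2)}{a}\right\}.$$
Then $\gamma(a)>1$ exactly when $1/2<a<a_1$.

\begin{theorem}
\label{linear}
Let $1/2<a<a_1$ and $n\ge10$. However ties are broken,
$$\left\lfloor\frac n{10}\right\rfloor\log_{1/a}\gamma(a)-1\le\Delta_a(n)\le n-2 .$$
\end{theorem}

The proof needs a way to fix the splits of many intervals at once.

\begin{definition}
A \textrm{lead} of an interval $Z$ is a nonempty interval ending immediately before $Z$. The interval $Z$ is \textrm{detached} if $(S,Z)$ is split as $(S\mid Z)$ for every lead $S$. The largest value $K(S)$ of a lead is $\mu(Z)$, taken to be $0$ if there is no lead.
\end{definition}

For a cut $(I\mid J)$, put
$$\rho(I\mid J)=\frac{K(I)+aK(J)-K(I,J)}{1-a}.$$
This equals $K(I)$ when the cut is the split of $(I,J)$.

\begin{lemma}
\label{detach}
\textup{(a)} If the last weight of $I$ is $y$, then $\rho(I\mid0)\le y$.

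\textup{(b)} Let $y$ be the one-item lead of $Z$, and suppose $(y,Z)$ is split as $(y\mid Z)$. Suppose also that $\rho(I\mid J)<K(Z)$ whenever $(I,J)$ is a lead of $Z$ and $(I\mid J)$ is at or to the right of its split. Then $Z$ is detached.
\end{lemma}

\begin{prf}
Part (a) says that $K(I,0)\ge K(I)-(1-a)y$. For a single item this is an equality. If $I$ is split as $(I_1\mid I_2)$, the same cut is a candidate for $(I,0)$. Hence $K(I,0)-K(I)\ge a(K(I_2,0)-K(I_2))$, and induction applies.

For (b), use induction on the length of a lead $S$. If $S$ has at least two items, the rightmost candidate for $(S,Z)$ is $(S\mid Z)$. Any other candidate is $(I\mid J,Z)$, where by monotonicity $(I\mid J)$ is at or to the right of the split of $S$. Since $K(J,Z)=a(K(J)+K(Z))$, the rightmost candidate beats this one by $(1-a)(K(Z)-\rho(I\mid J))>0$.
\end{prf}

The first hypothesis in (b) holds automatically when $Z$ is a single item. We can now prove Theorem~\ref{linear}.

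\begin{prf}
Only the lower bound remains. The input is $(B,qB,\ldots,q^{t-1}B)$, where $t=\lfloor n/10\rfloor$ and
$$B=(h_1,0,h_2,0,h_3,0,v,u,x,0).$$
Let $g=qh_1$, the first weight of the next period, and let $f=a(u+ax)$. We require
\begin{gather}
0<u<x<v<g<h_1<h_2<h_3<a(u+x),\label{order}\\
a(g+f)\le g .\label{close}
\end{gather}

\textit{Choice of weights.} These conditions can be met whenever $1<1/q<\gamma(a)$. Set $g=1$ and $h_1=1/q$, and choose $u\in(0,1)$ with $h_1<a(u+1)<\gamma(a)$. For $x\le1$ we then have $f<(1-a)/a$, which gives (\ref{close}). Choose $x<v<1$ close enough to $1$ that $u<x$ and $h_1<a(u+x)$. Finally choose $h_2$ and $h_3$ to complete (\ref{order}).

\textit{Estimates.} Write $b=a+a^2$, so that $b<1<a+b$, and put
$$e=a(h_3+av),\qquad \ell=a(a+b)h_3 .$$
Then $av<\ell<h_3$. By (\ref{order}) and (\ref{close}),
$$h_3<f+a(1-a)x<\frac{(1-a)(1+a^2)}{a}\,g ,$$
so $bh_3<(1-a^4)g$. It follows that
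\begin{equation}
f<e<bh_3<g,\qquad a(\ell+e)=b^2h_3+a^3v<g .
\label{est}
\end{equation}
The last inequality holds because $b(1-a^4)+a^3=a+a^2+a^3-a^5-a^6$ increases on $[0,0.57]$ and is below $0.99$ at $0.57$.

The invariant is that the first item of each period is detached, and that none of its leads has a value above that item's weight. This is vacuous for the first period. After scaling, it is enough to assume it for $h_1$ and prove it for $g$.

\textit{Step 1: detaching $h_2$ and $h_3$.} Suppose an item $h$ is detached, has $\mu(h)\le h$, and is followed by $0$ and $h'>h$. Let $X$ be a lead of $h$, and put $\lambda=K(X)$. The leftmost candidate for $(X,h,0)$ is the cut before $h$, with score $\lambda+ah$. The cut after $h$ scores $a(\lambda+h)$, which is no greater. Hence
\begin{equation}
K(X,h)=a(\lambda+h),\qquad K(X,h,0)=a(\lambda+ah).
\label{pair}
\end{equation}
Thus $\rho(X\mid h,0)=\lambda\le h$. A cut before the final zero has $\rho\le h$ by Lemma~\ref{detach}(a). By Lemma~\ref{detach}(b), $h'$ is detached, and
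$$\mu(h')\le\max\{ah,\ a(\mu(h)+ah)\}.$$
Applying this twice shows that $\mu(h_2)\le bh_1$, and that $h_3$ is detached with $\mu(h_3)\le\ell$.

\textit{Step 2: detaching the pair $(u,x)$.} From now on $h=h_3$, $X$ is a lead of $h$, and $\lambda=K(X)\le\ell$. Equations (\ref{pair}) still apply. The rule for three items gives the splits
$$(h\mid0,v),\qquad(0,v\mid u),\qquad(v\mid u,x),\qquad(u\mid x,0).$$
In particular $K(h,0,v)=e$ and $K(u,x,0)=f$. In $(h,0,v,u)$, the cut after $h$ beats the other two cuts by $(1-a)(h-av)$ and $(1-a)(h-u)$, so it is chosen.

Let $T$ be one of $(0)$, $(0,v)$ and $(0,v,u)$. By monotonicity, $(X,h,T)$ is split next to $h$. Its value is
\begin{equation}
a\lambda+a^2\bigl(h+K(T)\bigr)\qquad\text{or}\qquad a^2(\lambda+h)+aK(T),
\label{two}
\end{equation}
according as the split is before or after $h$. If $(X,h,0,v)$ is split after $h$, that cut was preferred to the one before $h$ for $T=(0)$ or for $T=(0,v)$. Then $\lambda\le av$ by (\ref{rot}), and the value lies between $a(\lambda+e)$ and $a(av+e)$. In either case,
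\begin{equation}
a(\lambda+e)\le K(X,h,0,v)\le a(\ell+e).
\label{sand}
\end{equation}

The leads of $(u,x)$ are $(v)$, $(0,v)$, $(h,0,v)$ and the intervals $(X,h,0,v)$. By (\ref{pair}) and (\ref{sand}), the cuts relevant to Lemma~\ref{detach}(b) satisfy
\begin{gather*}
\rho(0\mid v)=0,\qquad \rho(h\mid0,v)=h,\qquad \rho(h,0\mid v)=av,\\
\rho(X\mid h,0,v)\le\lambda,\qquad \rho(X,h\mid0,v)\le e,\qquad \rho(X,h,0\mid v)\le bv .
\end{gather*}
All are at most $h$, which is less than $a(u+x)=K(u,x)$. So $(u,x)$ is detached. Moreover $\mu(u,x)<g$ by (\ref{order}), (\ref{est}) and (\ref{sand}).

\textit{Step 3: detaching $g$.} The candidates for $(v,u,x,0)$ are the cuts before and after $u$, and the first wins by $(1-a)(v-ax)$. Let $Y$ be any lead of $(u,x)$. Both $(Y,u,x)$ and $(v,u,x,0)$ are split before $u$, so by monotonicity $(Y,u,x,0)$ is too. Hence
\begin{equation}
K(Y,u,x,0)=a\bigl(K(Y)+f\bigr).
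\label{last}
\end{equation}

Consider the leads of $g$. A cut before the final zero has $\rho\le x<g$. Also $\rho(u\mid x,0)=u<g$ and $\rho(Y\mid u,x,0)=K(Y)<g$. The only other relevant cut has
$$\rho^*=\rho(Y,u\mid x,0)=a^2x+\frac{K(Y,u)-aK(Y)-a^2u}{1-a}.$$
There are four cases, the last two of which use (\ref{two}) and (\ref{sand}).
\begin{itemize}
\item If $Y=(v)$ or $Y=(0,v)$, then $K(Y,u)=a(K(Y)+u)$, and $\rho^*=f$.
\item If $Y=(h,0,v)$, then $K(Y,u)=ah+a^3v+a^2u$, and $\rho^*=ah+a^2x<e$.
\item If $Y=(X,h,0,v)$ and $(Y,u)$ is split after $h$, then $K(Y,u)=a^2(\lambda+h)+a^3v+a^2u$. So $\rho^*\le ae+a^2x<e$.
\item If $Y=(X,h,0,v)$ and $(Y,u)$ is split before $h$, then $K(Y,u)=a\lambda+a^2h+a^4v+a^3u$. So
$$\rho^*\le a\lambda+a^2h+a^2(x-u)<a(\lambda+e).$$
Here $a(u+x)>x$ gives $x-u<(2-1/a)x\le ax<av$.
\end{itemize}
In every case $\rho^*<g$ by (\ref{est}), so $g$ is detached. The leads $(0)$, $(x,0)$ and $(u,x,0)$ have values below $g$. By (\ref{last}) and (\ref{close}), all longer leads have values at most $a(g+f)\le g$. The invariant is restored.

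\textit{The loss.} The whole input is a lead of the item that would begin period $t+1$, so $K_{1,10t}\le q^th_1$. Placing the first item at depth one gives $W\ge ah_1$. The loss is therefore at least $t\log_{1/a}(1/q)-1$. Let $1/q$ tend to $\gamma(a)$.
\end{prf}

For example, (\ref{order}) and (\ref{close}) hold for $a=0.55$, $q=0.98$ and
$$B=(102,0,103,0,104,0,99,92,98,0).$$
With $10{,}000$ items, the success probability of the tree returned is less than $4\times10^{-9}$ times the optimum.

The zero weights in Theorems~\ref{slack} and~\ref{linear} are only a convenience. There are finitely many tables of splits, and the weights for which a given table is a possible run form a closed set. If the zeros are replaced by a sufficiently small $\epsilon>0$, every run is therefore also a possible run on the original input. Both theorems allow arbitrary tie breaking, so their bounds hold for strictly positive weights as well.

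\begin{result}
With ties broken to the left, the worst-case loss of Knuth's method is at most two bits for $a\le1/2$. It is $\Theta(n)$ for fixed $a\in(1/2,a_1)$, and $\Omega(\log n)$ for fixed $a\in[a_1,(\sqrt5-1)/2]$.
\end{result}

The threshold $1/2$ is thus sharp. The other two endpoints are limits of our constructions, and we do not claim that they are thresholds. We have not determined the order of growth for $a\ge a_1$, nor whether the loss is bounded for $(\sqrt5-1)/2<a<1$.

\end{document}
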